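# Binary Classification with Borrowed Quantum Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In binary classification with classical instances and quantum labels, each training label is a copy of one of two known quantum states. Caro showed that, for pure labels, this task has the same sample complexity as classical binary classification. His learners consume the label states.

We ask how many examples are needed if the labels are only borrowed, so that their joint state must be returned within trace distance $\alpha$. For two non-orthogonal pure labels, VC-dimension $d$, accuracy $\varepsilon$ and constant confidence, we determine the answer up to powers of $\log(1/\varepsilon)$. It is $d^{3/2}/(\varepsilon^2\alpha)$ in the agnostic case, for every class. It is $\varepsilon^{-1}\min\{d^{4/3}\alpha^{-2/3},d^{3/2}\alpha^{-1/2}\}$ in the realizable case, for the hardest classes. For a fixed class, the realizable sample complexity grows like $\log(1/\alpha)$ if the Littlestone dimension is finite, and like $\alpha^{-1/2}$ otherwise.

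## 1. Introduction

Caro [Car21] introduced a version of probably approximately correct (PAC) learning in which instances are classical and labels are quantum states. One motivation is that such states may be expensive to prepare. His learners measure each label and pass the outcomes to a classical algorithm. For pure labels, this is optimal in its dependence on accuracy, confidence and VC-dimension.

If the labels are expensive, their owner may want them back. For classical data this request costs nothing, because the learner can make a copy. Non-orthogonal labels cannot be copied, and reading them disturbs them. We determine how much additional data is needed to learn while leaving the *entire* training set almost unchanged.

### 1.1. Main Results

Fix two distinct, non-orthogonal pure label states. All implicit constants may depend on their overlap. We call a learner *$\alpha$-gentle* if it returns the joint state of the labels within trace distance $\alpha$. For a class of VC-dimension $d$, accuracy $\varepsilon$ and confidence $1-\delta$, put
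$$D=d\log(2/\varepsilon)+\log(1/\delta).$$
Our lower bounds assume that $\varepsilon,\delta,\alpha$ are below suitable constants.

In the agnostic case, the sample complexity of $\alpha$-gentle learning is, for every class,
$$O\Big(\frac{D^{3/2}}{\varepsilon^2\alpha}\Big)\qquad\text{and}\qquad\Omega\Big(\frac{d^{3/2}}{\varepsilon^2\alpha}\Big)$$
(Theorems 4.3 and 5.4). In the realizable case, the worst sample complexity among classes of VC-dimension at most $d$ is
$$O\Big(\frac D\varepsilon\min\Big\{\frac{d^{1/3}}{\alpha^{2/3}},\frac{d^{1/2}}{\alpha^{1/2}}\Big\}\Big)\qquad\text{and}\qquad\Omega\Big(\frac d\varepsilon\min\Big\{\frac{d^{1/3}}{\alpha^{2/3}},\frac{d^{1/2}}{\alpha^{1/2}}\Big\}\Big),$$
where the lower bound assumes that $d$ exceeds an absolute constant (Theorems 4.5 and 5.5). Thus, for constant $\varepsilon,\delta,\alpha$, the classical $\Theta(d)$ becomes $\Theta(d^{3/2})$ in the agnostic case and $\Theta(d^{4/3})$ in the realizable case.

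The VC-dimension does not determine the realizable sample complexity of an individual class. As $\alpha\to0$, that complexity is $\Theta(\log(1/\alpha))$ or $\Theta(\alpha^{-1/2})$, according to whether the Littlestone dimension is finite or infinite (Corollary 5.6).

All our learners are proper. We do not study their computational complexity.

### 1.2. Overview of the Proof Strategy

For the upper bounds, we encode the labels as a Gaussian wave function and weakly measure which hypothesis fits best. This shifts and narrows the wave function. A unitary change of variables then undoes the shift, and the logarithmic Sobolev inequality shows that the remaining damage is of second order. In the realizable case, the class makes most labels predictable from the others. We use this prediction, coherently, to repair most of the narrowing too.

For the lower bounds, we divide the labels into $k$ blocks of size $n$, each with its own bias. An unrestricted measurement can have Fisher information of order $nk$ about the biases. We show that, on the event that the labels are returned intact, the total squared sensitivity to the biases is only $O(n\sqrt k)$. We apply this to about $1/\alpha$ consecutive runs of a gentle learner on the same labels.

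### 1.3. Related Work

The closest earlier result is due to Aaronson and Rothblum [AR19]. They show that a $\beta$-differentially private product measurement on $m$ systems can be made $O(\beta\sqrt m)$-gentle on all product states. Combined with label-private learning [CH11, BNS13], this gives gentle learners with $O(D^2/(\varepsilon^2\alpha^2))$ examples. Their factor $\sqrt m$ is optimal for arbitrary product states. We use the fact that only two label states occur to improve the exponents of both $D$ and $\alpha$.

Butucea, Johannes and Stein [BJS25, BJS26] obtain rates for state estimation with measurements that are gentle on each copy separately. Fanizza, Quek and Rosati [FQR22] use gentle measurements as a subroutine for learning general maps with quantum outputs. To our knowledge, the sample complexity of PAC learning with returned labels has not been studied.

Fuchs and Peres [FP96] found that, for a pair of pure states, the disturbance can be quadratic in the information gained. Barnum et al. [BHJW01] study information and disturbance for long strings of states, at the level of rates per letter. Our saving of $\sqrt d$ in the agnostic case parallels the saving in classical sample amplification [AGSV20].

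The Littlestone dimension characterizes private learnability [ABLMM22]. Its role here is different: every VC class is gently learnable, and the Littlestone dimension determines the rate. Other borrowed techniques are credited where they are used.

### 1.4. Structure of the Paper

Section 2 collects known results, and Section 3 defines the problem. Sections 4 and 5 contain the upper and lower bounds. Section 6 lists open questions. The longer proofs are in Appendix A.

## 2. Preliminaries

### 2.1. Basics of Quantum Information and Gaussian Analysis

A *quantum instrument* on $\mathcal H$ produces a classical outcome and a state on $\mathcal H$. It can be realized by an isometry $V:\mathcal H\to\mathcal H\otimes\mathcal E$ followed by a projective measurement on $\mathcal E$. Its associated channel is $\Lambda(\rho)=\operatorname{tr}_{\mathcal E}V\rho V^*$.

Channels do not increase trace distance. The trace distance between pure states is at most the distance between their unit vectors. For probability densities, $\|\sqrt p-\sqrt q\|_2^2\le\mathrm{KL}(p\|q)$. A diffeomorphism $\Phi$ of $\mathbb R^m$ induces a unitary on $L^2(\mathbb R^m)$ that sends $\sqrt p$ to $\sqrt{\Phi_\#p}$, where $\Phi_\#p$ is the push-forward density.

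Let $\varphi_f$ be the density of $N(f,I)$. We use two classical inequalities.

- The logarithmic Sobolev inequality [Gro75] states that $\mathrm{KL}(q\|\varphi_f)\le\frac12\mathbb E_q|\nabla\log(q/\varphi_f)|^2$.
- The Brascamp–Lieb inequality [BL76] gives $\operatorname{Var}_qF\le u\,\mathbb E_q|\nabla F|^2$ whenever $-\nabla^2\log q\succeq I/u$.

Logarithms are natural, $\|\cdot\|_F$ is the Frobenius norm, and $d_H$ is the Hamming distance.

### 2.2. Basics of the PAC Framework

Let $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ have VC-dimension $1\le d<\infty$, under the usual measurability assumptions. Let $\varepsilon,\delta,\alpha\in(0,1/2)$. For a distribution $\mu$ on $\mathcal X\times\{0,1\}$, write $\operatorname{err}(h)=\mathbb P_\mu[h(x)\ne y]$, and let $\widehat{\operatorname{err}}$ be the empirical error on $m$ examples.

An agnostic learner must achieve $\operatorname{err}(h)\le\inf_{f\in\mathcal F}\operatorname{err}(f)+\varepsilon$ with probability $1-\delta$, for every $\mu$. A realizable learner must do so when the labels are given by a member of $\mathcal F$. For $x\in\mathcal X^m$, let $\mathcal F|_x\subseteq\{0,1\}^m$ be the set of labellings induced by $\mathcal F$.

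The *Littlestone dimension* is the largest depth of a complete binary tree, with instances at its internal nodes, in which every root-to-leaf path is consistent with some concept. If an instance splits a class of finite Littlestone dimension into two non-empty parts, one part has strictly smaller dimension.

**Theorem 2.1** (known results).

1. [Hau95] There is $\mathcal N\subseteq\mathcal F|_x$ with $\log|\mathcal N|=O(d\log(2/\varepsilon))$ such that every string in $\mathcal F|_x$ is within Hamming distance $\varepsilon m$ of $\mathcal N$.
2. (See [BBL05].) If $m\ge D/\varepsilon^2$, then with probability $1-\delta/2$ every $f\in\mathcal F$ has $|\operatorname{err}(f)-\widehat{\operatorname{err}}(f)|=O(\varepsilon)$. If $m\ge D/\varepsilon$, then with that probability every $f\in\mathcal F$ has $\operatorname{err}(f)\le2\widehat{\operatorname{err}}(f)+O(\varepsilon)$.
3. [Han16] There is a classical learner such that, for every $u>0$, its error after $N$ realizable examples is $O((d+u)/(N+1))$ with probability at least $1-e^{-u}$.
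4. (Shelah; see [ABLMM22].) If the Littlestone dimension is infinite, then for every $N$ there are instances $u_1,\dots,u_N$ and concepts $f_0,\dots,f_N$ with $f_t(u_i)=\mathbf 1[i\le t]$.

## 3. The Binary Classification Problem with Borrowed Quantum Labels

Let the labels be known unit vectors $\psi_0,\psi_1$. After adjusting a phase, $\langle\psi_0,\psi_1\rangle=c\in(0,1)$. Put $s=\sqrt{1-c^2}$. The letter $C$ denotes constants depending only on $c$. For $y\in\{0,1\}^m$, write
$$\psi_y=\psi_{y_1}\otimes\dots\otimes\psi_{y_m},\qquad\sigma_y=|\psi_y\rangle\langle\psi_y|.$$

The learner receives $x\in\mathcal X^m$ and one copy of $\sigma_y$, where the pairs $(x_i,y_i)$ are drawn independently from $\mu$. It applies an instrument, depending on $x$, whose outcome is a hypothesis. The trace-distance risk of [Car21] is $s\cdot\operatorname{err}$, so we work with $\operatorname{err}$.

**Definition 3.1.** An instrument with channel $\Lambda$ is *$\alpha$-gentle on $y$* if
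$$\tfrac12\|\Lambda(\sigma_y)-\sigma_y\|_1\le\alpha .$$
An agnostic learner is $\alpha$-gentle if this holds for all $x$ and $y$. A realizable learner is $\alpha$-gentle if it holds for all $x$ and all $y\in\mathcal F|_x$.

Thus an owner who knows $y$ and tests the returned systems has advantage at most $\alpha$ in detecting their use. The definition in [AR19] also conditions on each outcome. Our lower bounds apply to that stronger notion, and our agnostic learner satisfies it.

Our strategies start by re-encoding the labels. Put $\gamma=c^{1/3}$, choose $a>0$ with $e^{-a^2/8}=\gamma$, and define
$$\chi_b=\sqrt\gamma\,|?\rangle+\sqrt{1-\gamma}\,|b\rangle\in\mathbb C^3 .$$
Both $\langle\chi_0,\chi_1\rangle$ and $\langle\sqrt{\varphi_0},\sqrt{\varphi_a}\rangle$ equal $\gamma$. Hence
$$\psi_y\longmapsto\chi_y\otimes\chi_y\otimes\sqrt{\varphi_{ay}}\tag{3.1}$$
extends to an isometry. We call the first two factors the *records* and the third the *Gaussian register*. A basis measurement of a record would reveal each $y_i$ independently with probability $1-\gamma$.

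Each strategy ends with a channel that inverts (3.1) on its range. It therefore suffices to bound the disturbance of the encoded state.

## 4. Sample Complexity Upper Bounds

Fix $x$, take $\mathcal N$ from Theorem 2.1(1), and put $\beta=D/(\varepsilon m)$. For $z\in\mathbb R^m$, define the exponential mechanism [MT07] on $\mathcal N$ and its Gaussian smoothings by
$$P(h|z)\propto\exp\Big(\beta\sum_ih_i\big(z_i-\tfrac a2\big)\Big),\qquad P_u(h|z)=\mathbb E_{\xi\sim N(0,uI)}P(h|z+\xi).$$
To output $h\in\mathcal N$ means to output a fixed concept extending it.

**Lemma 4.1.** Let $\zeta$ have independent, centred, sub-Gaussian coordinates with variance proxy $v$, and let $h\sim P(\cdot|ay+\zeta)$. Suppose that $v=O(\varepsilon^2m/D)$, or that $y\in\mathcal F|_x$ and $v=O(\varepsilon m/D)$. Then, with probability $1-\delta/2$,
$$d_H(h,y)\le d_H(\mathcal F|_x,y)+O(\varepsilon m).$$

**Proof.** Let $h^*\in\mathcal N$ be closest to $y$, and let $L=\log(4|\mathcal N|/\delta)=O(D)$. Up to a term independent of $h$, the exponent is $\beta(\langle h,\zeta\rangle-\frac a2d_H(h,y))$. With probability $1-\delta/4$, the selected exponent is at least that of $h^*$ minus $L$. A sub-Gaussian union bound over $\mathcal N$ then gives, with total failure probability $\delta/2$,
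$$\tfrac a2\big(d_H(h,y)-d_H(h^*,y)\big)\le\sqrt{2vL\,d_H(h,h^*)}+L/\beta.$$
In the first case, use $d_H(h,h^*)\le m$. In the second, use $d_H(h,h^*)\le2d_H(h,y)$ and $d_H(h^*,y)\le\varepsilon m$, and solve for $d_H(h,y)$. ∎

Together with Theorem 2.1(2), this gives accuracy $O(\varepsilon)$ and confidence $1-\delta$. Rescaling $\varepsilon$ by a constant is understood below.

**Lemma 4.2.** Let $\ell=\log P_u(h|\cdot)$ and $A=-\nabla^2\ell$. All derivatives of $\ell$ of positive order are bounded. At every point, $0\preceq A\preceq I/u$, and each column of $A$ has squared norm at most $\beta^2/(4u)$. For every vector $v$ and symmetric matrix $B$,
$$\Big|\sum_{i,j,k}(\partial_{ijk}\ell)\,v_iB_{jk}\Big|\le2u^{-3/2}|v|\,\|B\|_F.\tag{4.1}$$

The proof is in Appendix A.

### 4.1. The Agnostic Case

> **Measure-and-recentre strategy**
>
> 1. Encode the labels by (3.1), and set $\tau=\varepsilon^2m/D$.
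> 2. Measure the Gaussian register, using multiplication by $\sqrt{P_\tau(h|z)}$ as the Kraus operator for outcome $h$.
> 3. Apply the unitary induced by $\Phi_h(z)=z-\nabla\log P_\tau(h|z)$.
> 4. Decode and return the labels, and output $h$.

By Lemma 4.2, $\Phi_h$ is the gradient of a smooth, strongly convex function. It is therefore a diffeomorphism.

**Theorem 4.3.** The class $\mathcal F$ can be learned agnostically and $\alpha$-gently from $O(D^{3/2}/(\varepsilon^2\alpha))$ examples. The disturbance is at most $\alpha$ even conditionally on each outcome.

**Proof.** Take $m\ge D^{3/2}/(\varepsilon^2\alpha)$, so that $\tau\ge1$, and put $f=ay$. The outcome has law $P_{\tau+1}(\cdot|f)$, so Lemma 4.1 gives accuracy.

Fix $h$, and let $\ell=\log P_\tau(h|\cdot)$ and $A=-\nabla^2\ell$. After step 2, the Gaussian register is in the state $\sqrt q$, where $q\propto\varphi_fe^\ell$. A change of variables gives
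$$\mathrm{KL}\big((\Phi_h)_\#q\,\|\,\varphi_f\big)=\mathrm{KL}(q\|\varphi_f)+\mathbb E_q\Big[\tfrac12|\nabla\ell|^2-\langle z-f,\nabla\ell\rangle-\log\det(I+A)\Big].$$
Since $\nabla\log q=\nabla\ell-(z-f)$, integration by parts yields
$$\mathbb E_q\langle z-f,\nabla\ell\rangle=\mathbb E_q\big[|\nabla\ell|^2-\operatorname{tr}A\big].$$
The divergence is therefore equal to
$$\Big(\mathrm{KL}(q\|\varphi_f)-\tfrac12\mathbb E_q|\nabla\ell|^2\Big)+\mathbb E_q\big[\operatorname{tr}A-\log\det(I+A)\big].$$
The first term is non-positive by the logarithmic Sobolev inequality. As $A\succeq0$, the second is at most
$$\tfrac12\mathbb E_q\|A\|_F^2\le\frac{m\beta^2}{8\tau}=\frac{D^3}{8\varepsilon^4m^2}\le\alpha^2.$$
So the state after step 3 is within distance $\alpha$ of $\sqrt{\varphi_f}$. ∎

### 4.2. The Realizable Case

We now use the two records $r=(r^1,r^2)$ to define an estimate $g=g(r)$ of $ay$. The estimate also depends on auxiliary classical randomness. It will only serve as a coherent control, and the learner never observes it.

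Use $r^1$ to predict all the labels, as follows. For each revealed position $i$, draw a Poisson variable of mean $\log(1/\gamma)$ conditioned to be positive, and list that many copies of $(i,y_i)$. Shuffle the list and run the learner of Theorem 2.1(3) for $\mathcal F|_x$. Call its prediction $\tilde y\in\{0,1\}^m$.

Use $r^2$ to remove the bias, as in augmented inverse probability weighting [RRZ94]. Let $B_i$ indicate that $r^2$ reveals $y_i$. Let $U_i$ be independent and uniform on $[0,2/(1-\gamma)]$, and put
$$g_i=a\big(\tilde y_i+B_iU_i(y_i-\tilde y_i)\big).$$
On records inconsistent with $\mathcal F|_x$, define $g$ arbitrarily.

**Lemma 4.4.** Let $y\in\mathcal F|_x$, $\zeta=g-ay$ and $K=d_H(\tilde y,y)$. Then $\mathbb EK^2=O(d^2)$. Conditionally on $\tilde y$, the following hold.

1. The $\zeta_i$ are independent, centred and bounded by $C$. They vanish outside the $K$ mispredicted positions.
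2. There are random variables $T_i\in[0,C]$, vanishing outside those positions, such that $\mathbb E[\zeta_iF(\zeta)]=\mathbb E[T_i\,\partial_iF(\zeta)]$ for every smooth $F$.

The proof is in Appendix A. Put $\tau=1/\beta$ and define the vector fields
$$v_t^{g,h}(z)=\big(\nabla\log P_{\tau+1-t^2}(h|\cdot)\big)\big(tz+(1-t)g\big),\qquad0\le t\le1.$$
They give a variant of the heat-flow transport of [KM12], centred at $g$.

> **Direct strategy.** Encode the labels. Measure the records with Kraus operators $\sum_r\sqrt{P(h|g(r))}\,|r\rangle\langle r|$. Decode, and output $h$.
>
> **Measure-and-repair strategy.** Encode the labels. Measure the Gaussian register with Kraus operators $\sqrt{P_\tau(h|z)}$. Controlled on $r$, apply the unitary induced by the flow of $v_t^{g(r),h}$ from time $1$ back to time $0$. Decode, and output $h$.

**Theorem 4.5.** Let $m\ge D/\varepsilon$. On $\mathcal F|_x$, the direct strategy is $O(d\beta^2)$-gentle and the measure-and-repair strategy is $O(\sqrt{d\beta^3})$-gentle. Consequently,
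$$O\Big(\frac D\varepsilon\min\big\{(d/\alpha^2)^{1/3},(d/\alpha)^{1/2}\big\}\Big)$$
examples suffice for $\alpha$-gentle realizable learning.

**Proof.** The two outcomes are distributed as $P(\cdot|ay+\zeta)$ and $P_{\tau+1}(\cdot|ay)$. Lemma 4.1 applies to both, in the first case conditionally on $\tilde y$. The disturbance bounds are proved in Appendix A. Substituting $\beta=D/(\varepsilon m)$ gives the sample size. ∎

Classes of finite Littlestone dimension allow much smaller disturbance, because they contain no long chains of nearby concepts.

**Lemma 4.6.** Let $y^0,\dots,y^T$ belong to a subset of $\{0,1\}^m$ of Littlestone dimension at most $L$. If consecutive strings are within Hamming distance $\Delta>0$, then $d_H(y^0,y^T)\le16^{2^L}\Delta$.

The proof, in Appendix A, is a splitting argument in the style of [MS14].

**Theorem 4.7.** Fix $\varepsilon$, $\delta$ and a class of finite Littlestone dimension $L$. Then $O(\log(1/\alpha))$ examples suffice for $\alpha$-gentle realizable learning.

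**Proof.** Put $\Delta=\varepsilon m/16^{2^L}$. Join two strings of $\mathcal F|_x$ if their distance is at most $\Delta$. By Lemma 4.6, every connected component has diameter at most $\varepsilon m$.

Projectively measure which component contains the first string of $\mathcal F|_x$ consistent with $r^1$, and output a fixed member of that component. By Sauer's lemma and a union bound, the component is that of $y$ except with probability
$$q\le(em/d)^d\gamma^\Delta=e^{-\Omega(m)}.$$
The returned state has squared fidelity at least $(1-q)^2$ with the original, so the disturbance is at most $\sqrt{2q}$. Accuracy follows from Theorem 2.1(2). ∎

## 5. Sample Complexity Lower Bounds

We begin with a problem that involves no concept class. Partition the labels into blocks $I_1,\dots,I_k$, each of size at most $n$, where $n\ge1$. For $\theta\in[0,\pi/2]^k$, let $\nu_\theta$ be the product distribution with $\mathbb P[y_i=1]=\sin^2\theta_j$ for $i\in I_j$. Call block $j$ *regular* if $n\sin^2\theta_j\cos^2\theta_j\ge1$.

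Draw $y\sim\nu_\theta$, apply an instrument with finitely many outcomes, and test the returned labels with the projector $\sigma_y$. Let $\omega_\theta(o)$ be the probability that the outcome is $o$ *and* the test is passed.

**Lemma 5.1.** Every instrument satisfies
$$\sum_{j\text{ regular}}\|\partial_{\theta_j}\omega_\theta\|_1^2\le Cn\sqrt k .$$

Now suppose that the outcome is $h\in\{0,1\}^k$. Let $p_j(y)=\mathbb P[h_j=1\mid y]$, and let $M_j(\theta)$ be the smallest median of $p_j(y)$ under $\nu_\theta$. Write $\theta^{j\to t}$ for $\theta$ with its $j$th coordinate replaced by $t$.

**Theorem 5.2.** Suppose that the instrument is $\alpha$-gentle on every string. Let $\mathcal I\subseteq[0,\pi/2]$ be an interval, let $t,t'\in\mathcal I$, and let $\theta$ be uniform on $\mathcal I^k$. Then
$$\frac1k\sum_j\mathbb E\big|M_j(\theta^{j\to t'})-M_j(\theta^{j\to t})\big|\le\kappa:=C\sqrt\alpha\,\big(1+|\mathcal I|\sqrt n\,k^{-1/4}\big).$$

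Both results are proved in Appendix A. Taking $k=1$, $t=0$ and $t'=\pi/2$ gives, for a single block of at most $n$ labels,
$$|p(1,\dots,1)-p(0,\dots,0)|\le C\sqrt{\alpha n}.\tag{5.1}$$

**Corollary 5.3.** In Theorem 5.2, allow a fraction $\rho$ of the blocks to have size greater than $n$. Define
$$\mathrm{Err}=\frac1k\sum_j\Big(\mathbb P[h_j=1\mid\theta_j=t]+\mathbb P[h_j=0\mid\theta_j=t']\Big).$$
Then $\kappa\ge1-2(\mathrm{Err}+\rho)$.

**Proof.** A median of a non-negative variable is at most twice its mean. Applying this to $p_j$ and $1-p_j$ proves the case $\rho=0$. In general, let the instrument itself draw the angles and prepare the labels of the oversized blocks, and regard those blocks as empty. Their summands in $\mathrm{Err}$ become $1$, and the other summands do not change. ∎

We will also apply these results with some labels held fixed. The instrument can prepare those labels itself and discard them afterwards.

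### 5.1. The Agnostic Case

**Theorem 5.4.** There is $\alpha_0>0$ such that, for $\varepsilon\le1/300$, $\delta\le1/100$ and $\alpha\le\alpha_0$, every $\alpha$-gentle agnostic learner for a class of VC-dimension $d$ needs $\Omega(d^{3/2}/(\varepsilon^2\alpha))$ examples.

**Proof.** Use the uniform distribution on $d$ shattered points. Put $\lambda=200\varepsilon$ and $\mathcal I=[\frac\pi4-\lambda,\frac\pi4+\lambda]$, and draw $\theta$ uniformly from $\mathcal I^d$. An example at point $j$ has label $1$ with probability $\sin^2\theta_j$. Given $x$, let $I_j$ index the examples at point $j$, and let $h_j$ be the prediction there.

If $|\theta_j-\frac\pi4|\ge\lambda/2$, predicting the less likely label at $j$ costs excess error at least $(\sin\lambda)/d\ge100\varepsilon/d$. The expected fraction of points that satisfy this inequality and are mispredicted is thus at most $0.01+\delta\le0.02$.

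This expectation is one quarter of the average of $\mathrm{Err}$ over $x$ and over $(t,t')=(\frac\pi4-u,\frac\pi4+u)$, with $u$ uniform on $[\lambda/2,\lambda]$. So some $x$ and $u$ give $\mathrm{Err}\le0.08$.

Take $n=\max\{1,10m/d\}$, so that $\rho\le0.1$. Corollary 5.3 gives $\kappa\ge0.64$. For small $\alpha_0$, this forces $n=\Omega(\sqrt d/(\varepsilon^2\alpha))$ and $n>1$. Hence $m=nd/10$ has the claimed order. ∎

### 5.2. The Realizable Case

**Theorem 5.5.** There are $d_0$ and $\alpha_0>0$ such that, for $d\ge d_0$, $\varepsilon,\delta\le1/100$ and $\alpha\le\alpha_0$, some class of VC-dimension at most $d$ requires
$$\Omega\Big(\frac d\varepsilon\min\big\{(d/\alpha^2)^{1/3},(d/\alpha)^{1/2}\big\}\Big)$$
examples for $\alpha$-gentle realizable learning.

**Proof.** Given $m$, we construct a class of VC-dimension $O(d)$ that can be learned from $m$ examples only if $m$ satisfies the bound. This suffices, since we can rescale $d$ and a learner can ignore surplus examples.

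The domain is $\{0,1,\dots,dQ\}$. Divide its non-zero points into $d$ intervals of length $Q$, called *cells*. Give the point $0$ mass $1-100\varepsilon$, and spread the rest uniformly. All targets vanish at $0$. Choose $Q$ so large that the non-zero training instances are distinct with probability $0.99$.

Put $n=100\max\{1,100\varepsilon m/d\}$. By Markov's inequality, a given cell receives more than $n$ examples with probability at most $0.01$. For every target in the class, a successful learner errs on a uniform non-zero test point $x'$ with probability at most $0.01+\delta\le0.02$.

Let $\mathcal F_0$ consist of the functions that change value at most $3d$ times. Its VC-dimension is at most $3d+1$.

*Case 1: $n>d$.* Use the class $\mathcal F_0$. Let the target take an independent uniform value on each cell. By averaging, we can fix a cell, the values on the other cells, and $x$ with two properties. First, the cell contains at most $n$ training instances, all distinct. Second, changing their labels from all $0$ to all $1$ raises the probability of predicting $1$ at a random point of the cell by at least $0.9$.

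Make this change in at most $2n/d$ consecutive windows of at most $d$ instances. Every labelling of the current window is realizable, with earlier windows labelled $1$ and later ones $0$. Applying (5.1) to each window gives
$$0.9\le(2n/d)\,C\sqrt{\alpha d}.$$
Thus $n=\Omega((d/\alpha)^{1/2})$.

*Case 2: $n\le d$.* Put $k=\lfloor d/n\rfloor\le d/100$. Define a random function $F$ as follows. Choose a uniform set $S$ of $k-1$ cells. For each $j\in S$, draw $\theta_j$ uniformly from $[0,\pi/2]$ and label the points of cell $j$ independently with bias $\sin^2\theta_j$. Give every other cell a uniform constant value.

We first imitate $F$ by a small class. With probability at least $0.99$, at most $d$ examples fall in $S$. For fixed $(x,x')$, the label patterns possible on this event form a set $\mathcal Y$ of size at most $2^{3d+1}$. Indeed, a pattern is determined by $S$, the constant values, and at most $d+1$ further bits.

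Draw $N=10^4\cdot2^{3d+1}$ independent copies $F_1,\dots,F_N$. By Cauchy–Schwarz, the expected total variation distance between their empirical pattern distribution and the true one is at most
$$\tfrac12\sqrt{|\mathcal Y|/N}+\mathbb P[\text{pattern}\notin\mathcal Y].$$
We can therefore fix the copies so that this distance, averaged over $(x,x')$, is at most $0.02$. Take $\mathcal F=\mathcal F_0\cup\{F_1,\dots,F_N\}$, which has VC-dimension $O(d)$. A successful learner for $\mathcal F$, run on data labelled by $F$, errs at $x'$ with probability at most $0.04$.

Condition on $x'$ lying in a cell $j\notin S$. The error probability is then at most $0.041$. The set $S'=S\cup\{j\}$ is a uniform set of $k$ cells, $j$ is uniform in $S'$, and the value on cell $j$ corresponds to a uniform $\theta_j\in\{0,\pi/2\}$.

Use the examples in the cells of $S'$ as blocks. As output bits, use the predictions at one random point of each of these cells. With $\mathcal I=[0,\pi/2]$, $t=0$ and $t'=\pi/2$, we obtain
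$$\mathbb E[\mathrm{Err}+\rho]\le0.082+0.01,$$
where the expectation is over $x$, $S'$ and the values outside $S'$.

With probability at least $0.98$, the instances in $S'$ are distinct and number at most $d$. On this event, every labelling of them is realized in $\mathcal F_0$, so the instrument is gentle on every string. Some choice in this event has $\mathrm{Err}+\rho\le0.1$, and Corollary 5.3 gives $\kappa\ge0.8$. For small $\alpha_0$, it follows that $n=\Omega(\sqrt k/\alpha)$. Since $k\ge d/(2n)$, we get $n=\Omega((d/\alpha^2)^{1/3})$.

In both cases $n>100$ when $\alpha_0$ is small. Hence $m=nd/(10^4\varepsilon)$, which proves the theorem. ∎

**Corollary 5.6.** Fix $\varepsilon,\delta\le1/100$ and a class with $1\le d<\infty$. As $\alpha\to0$, its $\alpha$-gentle realizable sample complexity is $\Theta(\log(1/\alpha))$ if its Littlestone dimension is finite, and $\Theta(\alpha^{-1/2})$ otherwise.

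**Proof.** The upper bounds are Theorems 4.7 and 4.5.

For the logarithmic lower bound, put all the mass on an instance where two concepts disagree. Decompose orthogonally
$$V\psi_b^{\otimes m}=\psi_b^{\otimes m}\otimes e_b+r_b.$$
Gentleness gives $\|r_b\|\le\sqrt\alpha$. The outcome identifies $b$ with probability $1-\delta$, so $|\langle e_0,e_1\rangle|\le2\sqrt\delta$. Since $V$ preserves inner products, $c^m\le2\sqrt\delta\,c^m+2\sqrt\alpha$. Hence $m=\Omega(\log(1/\alpha))$.

If the Littlestone dimension is infinite, use the uniform distribution on the points in Theorem 2.1(4), with $N\gg m^2$. Let $p(y)$ be the probability of predicting $1$ at a random point. By considering the targets $f_0$ and $f_N$, we find $x$ with distinct entries and $p(1,\dots,1)-p(0,\dots,0)\ge0.9$. The thresholds connect these strings by $m$ single flips. By (5.1), each flip changes $p$ by at most $C\sqrt\alpha$, so $m=\Omega(\alpha^{-1/2})$. ∎

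For example, singletons and thresholds on $\mathbb R$ both have VC-dimension $1$, but they fall on opposite sides of this dichotomy.

## 6. Conclusion and Outlook

Requiring the labels to be returned separates quantum labels from classical ones in sample complexity. For pure labels, we have determined the optimal dependence on the VC-dimension and the disturbance, and the dependence on the accuracy up to logarithms. Several questions remain.

- Can the factors of $\log(1/\varepsilon)$ be removed? What is the optimal dependence on $\delta$ and on the overlap $c$?
- What are the rates for mixed labels? Both the encoding (3.1) and Lemma 5.1 use purity.
- Does the realizable rate $\alpha^{-1/2}$ survive if gentleness is required for each outcome?
- For which classes can the correcting unitaries be implemented efficiently?

## Appendix A. Proofs

**Proof of Lemma 4.2.** Each derivative of $P(h|\cdot)$ is bounded in absolute value by a constant times $P(h|\cdot)$. Smoothing preserves this property, so the derivatives of $\ell$ are bounded.

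Let $w$ have density proportional to $P(h|w)e^{-|w-z|^2/(2u)}$, and put $\bar w=w-\mathbb Ew$. We have
$$\nabla^2\log P(h|w)=-\beta^2\operatorname{Cov}_{h'\sim P(\cdot|w)}(h')\preceq0,$$
so the Brascamp–Lieb inequality applies to $w$ with constant $u$. Differentiating the Gaussian kernel gives
$$A=u^{-1}I-u^{-2}\operatorname{Cov}(w),\qquad\partial_{ijk}\ell=u^{-3}\,\mathbb E[\bar w_i\bar w_j\bar w_k].$$
Since $\operatorname{Cov}(w)\preceq uI$, we get $0\preceq A\preceq I/u$.

Differentiating $P$ instead of the kernel gives
$$\nabla^2\ell=\mathbb E\,\nabla^2\log P(h|w)+\operatorname{Cov}\big(\nabla\log P(h|w)\big).$$
Hence $A_{ii}\le\beta^2/4$, and so $(A^2)_{ii}\le A_{ii}/u\le\beta^2/(4u)$.

For the third derivatives we argue as in [Eld13]. Brascamp–Lieb gives
$$\operatorname{Var}(\bar w^TB\bar w)\le4u\,\mathbb E|B\bar w|^2\le4u^2\|B\|_F^2.$$
Together with $\operatorname{Var}\langle v,w\rangle\le u|v|^2$ and Cauchy–Schwarz, this proves (4.1). ∎

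**Proof of Lemma 4.4.** The multiplicities in the list are independent Poisson variables of mean $\log(1/\gamma)$. Given its length $N$, the shuffled list is therefore an i.i.d. sample from the uniform distribution on the $m$ positions. Theorem 2.1(3) gives $\mathbb E[K^2\mid N]\le Cm^2d^2/(N+1)^2$. For a Poisson variable, $\mathbb E(N+1)^{-2}\le2/(\mathbb EN)^2$. Hence $\mathbb EK^2=O(d^2)$.

We have $\zeta_i=a(y_i-\tilde y_i)Y_i$, where the variables $Y_i=B_iU_i-1$ are independent, centred and bounded. This proves (1).

Put $p=1-\gamma$. For smooth $F$,
$$\mathbb E[Y_iF(Y_i)]=\int_{-1}^{2/p-1}F'(u)\,\mathbb E\big[Y_i\mathbf 1_{Y_i>u}\big]\,du.$$
The expectation inside the integral lies in $[0,1]$, because $Y_i$ is centred and at least $-1$. On the open interval of integration, $Y_i$ has density $p^2/2$. The integral therefore equals $\mathbb E[T(Y_i)F'(Y_i)]$ for a function $T$ with $0\le T\le2/p^2$ and $T(-1)=0$. Taking $T_i=a^2(y_i-\tilde y_i)^2T(Y_i)$ proves (2). ∎

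**Proof of the disturbance bounds in Theorem 4.5.** Put $f=ay$.

*The direct strategy.* Fix the auxiliary randomness, and write the state of the records as $\Omega=\sum_r\sqrt{\pi(r)}\,|r\rangle$. Put
$$u_r=\sqrt{P(\cdot|g(r))}-\sqrt{P(\cdot|f)}\in\mathbb R^{\mathcal N}.$$
The channel multiplies the $(r,r')$ matrix entry by $1-\frac12|u_r-u_{r'}|^2$. The input minus the output is therefore
$$\tfrac12\big(|\Omega'\rangle\langle\Omega|+|\Omega\rangle\langle\Omega'|\big)-\Gamma,$$
where $\Omega'=\sum_r\sqrt{\pi(r)}\,|u_r|^2|r\rangle$ and $\Gamma$ is positive semidefinite with trace $\mathbb E|u_r|^2$. So the disturbance is at most $(\mathbb E|u_r|^4)^{1/2}$. By convexity of the trace norm and Jensen's inequality, we may include the auxiliary randomness in this expectation.

Let $h\sim P(\cdot|f)$ have mean $\bar h$, and put $G_h=\beta\langle h-\bar h,\zeta\rangle$. Then
$$|u_r|^2\le\mathrm{KL}\big(P(\cdot|f)\,\|\,P(\cdot|f+\zeta)\big)=\log\mathbb E_he^{G_h}\le\mathbb E_h\big[e^{G_h}-1-G_h\big].$$
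Given $\tilde y$ and $h$, the variable $G_h$ is sub-Gaussian with variance proxy $C\beta^2K$. If $\beta^2K\le1$, it follows that
$$\mathbb E\big[|u_r|^4\mid\tilde y\big]\le\max_h\mathbb E\big[G_h^4e^{2|G_h|}\mid\tilde y\big]\le C\beta^4K^2.$$
If $\beta^2K>1$, the final bound holds because $|u_r|^2\le2$. Lemma 4.4 now gives disturbance $O(d\beta^2)$.

*The measure-and-repair strategy.* Fix $h$, and define
$$Q_t=P_{\tau+1-t^2}(h|\cdot),\qquad z_t=tz+(1-t)f,\qquad p_t(z)=\varphi_f(z)\,Q_t(z_t).$$
The unnormalized state after the measurement is $\sqrt{p_1}$, while $\sqrt{p_0}$ is a multiple of $\sqrt{\varphi_f}$. The heat equation gives $\partial_tQ_t=-t\Delta Q_t$, so
$$\partial_tp_t=\varphi_f(z)\big[\langle z-f,\nabla Q_t(z_t)\rangle-t\Delta Q_t(z_t)\big]=-\operatorname{div}\big(p_t\,v_t^{f,h}\big).$$
Thus the flow centred at $f$ would repair the state exactly.

Let $\mathcal U_t$ be the unitary induced by the flow of $v^{g,h}$ from time $t$ back to time $0$, and put $\eta=v_t^{g,h}-v_t^{f,h}$. Then
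$$\frac{d}{dt}\,\mathcal U_t\sqrt{p_t}=\tfrac12\,\mathcal U_t\Big[\big(\operatorname{div}\eta+\langle\eta,\nabla\log p_t\rangle\big)\sqrt{p_t}\Big].$$
Two integrations by parts give
$$\int\big(\operatorname{div}\eta+\langle\eta,\nabla\log p_t\rangle\big)^2p_t=\int\Big(\operatorname{tr}\big[(\nabla\eta)^2\big]-\eta^T(\nabla^2\log p_t)\,\eta\Big)p_t.$$
These steps are justified because the vector fields and their derivatives are bounded and $p_t$ has Gaussian tails. Since $\tau\ge1$, Lemma 4.2 gives $-\nabla^2\log p_t\preceq2I$. Hence
$$\|\mathcal U_1\sqrt{p_1}-\sqrt{p_0}\|_2^2\le\frac14\int_0^1\!\!\int\big(\|\nabla\eta\|_F^2+2|\eta|^2\big)\,p_t\,dz\,dt.\tag{A.1}$$

Fix $z,t,h$ and condition on $\tilde y$. Let $\ell=\log Q_t$ and $F(w)=\nabla\ell(z_t+w)-\nabla\ell(z_t)$, so that $\eta=F((1-t)\zeta)$. Lemma 4.2 applies with smoothing variance at least $1/\beta$. By (4.1),
$$\|\nabla\eta\|_F^2\le4\beta^3|\zeta|^2\le CK\beta^3.$$
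To bound $|\eta|^2$, put $G(u)=\mathbb E|F(u\zeta)|^2$ for $u\in[0,1]$. Lemma 4.4(2) gives
$$G'(u)=2u\,\mathbb E\Big[\sum_iT_i|\partial_iF|^2+\Big\langle F,\sum_iT_i\,\partial_i^2F\Big\rangle\Big],$$
with $F$ and its derivatives evaluated at $u\zeta$. The first sum is at most $CK\beta^3$, by the column bound in Lemma 4.2. For the second, apply (4.1) with $B=\operatorname{diag}(T_i)$. This yields
$$G'(u)\le C\Big(K\beta^3+\sqrt{K\beta^3G(u)}\Big).$$
Since $G(0)=0$, integrating and taking the maximum over $u$ gives $\max G\le CK\beta^3$.

The records are in a product state with the Gaussian register, and $\sum_h\int p_t=1$ for every $t$. Sum (A.1) over $h$, and average over the records and the auxiliary randomness. The joint output vector, with the outcome kept coherently, then has mean squared distance at most $C\beta^3\,\mathbb EK=O(d\beta^3)$ from
$$\Omega\otimes\sqrt{\varphi_f}\otimes\sum_h\sqrt{P_{\tau+1}(h|f)}\,|h\rangle.$$
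Discarding the last factor proves the claim. ∎

**Proof of Lemma 4.6.** Restrict to the $n\ge1$ coordinates on which the endpoints differ. Flip coordinates so that the endpoints have weights $0$ and $n$. The chain contains a string with weight in each interval $[j\Delta,(j+1)\Delta)$, for $0\le j\le\lfloor n/\Delta\rfloor$. Select one string for each interval.

Consider any $N\ge6$ selected strings. Two independent uniform members have expected weight difference at least
$$\Delta\Big(\frac{N^2-1}{3N}-1\Big)\ge\frac{\Delta N}8.$$
Their expected Hamming distance is $\sum_i2q_i(1-q_i)$, where $q_i$ is the fraction of strings with a $1$ at position $i$. So some coordinate splits the strings into two parts, each of size at least $N^2\Delta/(16n)$. Keep a part of smaller Littlestone dimension.

The quantity $w=N\Delta/(16n)$ starts at $1/16$ or more, and a split replaces it by at least $w^2$. After at most $L$ splits, we must have $N<6$. Thus $16^{-2^L}\le6\Delta/(16n)$. ∎

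For the remaining proofs, define unit vectors $\psi_b^\perp\perp\psi_b$ by $\psi_{1-b}=c\psi_b+s\psi_b^\perp$. Let $\psi_y^S$ be $\psi_y$ with each factor $\psi_{y_i}$, $i\in S$, replaced by $\psi_{y_i}^\perp$. For fixed $y$, these vectors are orthonormal.

**Proof of Lemma 5.1.** Put $e_y=(\langle\psi_y|\otimes I)V\psi_y$. Introduce one reference qubit for each label, and define
$$\Psi=\sum_y\sqrt{\nu_\theta(y)}\,|y\rangle\otimes V\psi_y,\qquad e=\sum_y\sqrt{\nu_\theta(y)}\,|y\rangle\otimes e_y.$$
Then $\|\Psi\|=1$ and $\|e\|\le1$. From now on, sums over $i$ and $j$ are restricted to regular blocks.

For $i\in I_j$, put $b_i=\sin\theta_j\cos\theta_j$, so that $b_i^{-2}\le n$. On reference qubit $i$, define
$$X_i=|1\rangle\langle0|+|0\rangle\langle1|,\qquad J_i=|1\rangle\langle0|-|0\rangle\langle1|,\qquad Z_i=\operatorname{diag}(-\tan\theta_j,\cot\theta_j).$$
Write $\mathbf J_j=\sum_{i\in I_j}J_i$ and $\mathbf Z_j=\sum_{i\in I_j}Z_i$.

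We have $\partial_{\theta_j}\nu_\theta(y)=2\mathbf Z_j(y)\nu_\theta(y)$. For a suitable $\pm1$-valued observable $G$ on $\mathcal E$, therefore,
$$\|\partial_{\theta_j}\omega_\theta\|_1=2\langle Ge,\mathbf Z_je\rangle=2\operatorname{Re}\langle Ge,(\mathbf Z_j-\mathbf J_j)e\rangle\le2\|(\mathbf Z_j-\mathbf J_j)e\|.$$
The second equality holds because $\mathbf J_j\otimes G$ is skew-adjoint. Using $J_i^2=-I$ and $[J_i,Z_i]=-X_i/b_i$, we obtain
$$\sum_j\|(\mathbf Z_j-\mathbf J_j)e\|^2=\Theta_1-\Theta_2-\Theta_3,$$
where $\Theta_l=\langle e,O_le\rangle$ and
$$O_1=\sum_j\big(\mathbf Z_j^2-|I_j|\big),\qquad O_2=\sum_i\frac{X_i-2b_i}{b_i},\qquad O_3=\sum_j\sum_{\substack{i,i'\in I_j\\i\ne i'}}J_iJ_{i'}.$$
It remains to show that each $\Theta_l$ is $O(n\sqrt k)$.

*First term.* Under $\nu_\theta$, the $Z_i$ are independent and centred, with variance $1$ and fourth moment at most $n$. Since $\|e_y\|\le1$, we get $|\Theta_1|\le(\mathbb EO_1^2)^{1/2}\le2n\sqrt k$.

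For the other two terms, define isometries $\iota_S:|y\rangle\otimes v\mapsto|y\rangle\otimes\psi_y^S\otimes v$. Their ranges are orthogonal, and $\iota_\emptyset^*\Psi=e$. For $i\notin S$ and $F_i\in\{X_i,J_i\}$,
$$F_i\,\iota_S=\big(c\,\iota_S+s\,\iota_{S\cup\{i\}}\big)F_i.\tag{A.2}$$
Because $V$ is an isometry, the reduced state of $\Psi$ on the reference qubits does not depend on $V$. It is a product state in which $J_i$ has mean $0$ and $X_i$ has mean $2cb_i$.

*Second term.* The operator $O=\sum_i(X_i-2cb_i)/b_i$ satisfies $\|O\Psi\|^2\le\sum_ib_i^{-2}\le kn^2$. By (A.2),
$$O\iota_\emptyset e=c\,\iota_\emptyset O_2e+s\sum_ib_i^{-1}\iota_{\{i\}}X_ie.$$
The last sum has norm at most $n\sqrt k$, by orthogonality. Taking the inner product with $\Psi$ gives $c|\Theta_2|\le2n\sqrt k$.

*Third term.* Distinct unordered pairs contribute orthogonal vectors to $O_3\Psi$, so $\|O_3\Psi\|^2\le2kn^2$. By (A.2),
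$$O_3\iota_\emptyset e=c^2\iota_\emptyset O_3e+2cs\sum_j\sum_{i\in I_j}\iota_{\{i\}}J_i(\mathbf J_j-J_i)e+2s^2\sum_j\sum_{\{i,i'\}\subseteq I_j}\iota_{\{i,i'\}}J_iJ_{i'}e.$$
The last term has squared norm at most $2kn^2$. Since $\sum_j\|\mathbf J_je\|^2\le kn+|\Theta_3|$, the middle term has squared norm at most $8c^2n(2kn+|\Theta_3|)$. Taking the inner product with $\Psi$ gives
$$c^2|\Theta_3|\le2\sqrt2\,n\sqrt k+\sqrt{16kn^2+8nc^2|\Theta_3|}.$$
Hence $c^2|\Theta_3|=O(n\sqrt k)$. ∎

The proof of Theorem 5.2 needs two more lemmas. The first says that a gentle instrument can be run about $1/\alpha$ times with nearly independent outcomes.

**Lemma A.1.** Let $V$ be $\alpha$-gentle on $y$, with $\alpha\le1/2$. Let $V^{(R)}$ apply it $R$ times, with fresh environments. There is a unit vector $\hat e$, whose outcome law is within total variation distance $\alpha$ of the true one, such that
$$\|V^{(R)}\psi_y-\psi_y\otimes\hat e^{\otimes R}\|\le2R\alpha+\sqrt{R\alpha}.$$

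**Proof.** Write $V\psi_y=\psi_y\otimes e+r$ with $(\sigma_y\otimes I)r=0$, and put $\hat e=e/\|e\|$. Gentleness gives $\|r\|^2\le\alpha$. The state of the environment is $|e\rangle\langle e|$ plus a positive operator of trace $\|r\|^2$, which proves the claim about the outcome law.

Gentleness also gives
$$\|(I\otimes\langle e|)r\|=\|(I-\sigma_y)\Lambda(\sigma_y)\psi_y\|\le\|\Lambda(\sigma_y)-\sigma_y\|_\infty\le\alpha,$$
since the operator norm of a traceless Hermitian matrix is at most half its trace norm. Consequently,
$$V\psi_y-\psi_y\otimes\hat e=u\otimes\hat e+r',$$
where $\|u\|\le2\alpha$, $\|r'\|\le\sqrt\alpha$ and $r'\in\mathcal H\otimes\hat e^\perp$.

Telescope over the $R$ applications. The terms containing $u$ contribute at most $2R\alpha$. The term containing $r'$ at step $t$ has its first $t-1$ environments in the state $\hat e$ and its $t$th environment orthogonal to $\hat e$. Later steps do not act on these environments. These terms are therefore mutually orthogonal, and they contribute at most $\sqrt{R\alpha}$. ∎

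The second lemma is a tensorized maximal-correlation bound, in the spirit of [Bei13].

**Lemma A.2.** Let $y$ have independent coordinates, and let $G$ be a real function of the outcome of a measurement on $\psi_y$. Then $\operatorname{Var}G\le c^{-2}\,\mathbb E\operatorname{Var}(G\mid y)$.

**Proof.** After applying an isometry, we may regard $G$ as an observable. Put $q(y)=\langle\psi_y,G\psi_y\rangle$ and
$$u_i(y)=\big|\big\langle(G-q(y))\psi_y,\psi_y^{\{i\}}\big\rangle\big|.$$
Bessel's inequality gives $\sum_iu_i(y)^2\le\operatorname{Var}(G\mid y)$.

Let $y$ and $y'$ differ only at $i$, with $y_i=0$. Then
$$c\big(q(y')-q(y)\big)=\langle(G-q(y))\psi_y,\psi_{y'}\rangle-\langle\psi_y,(G-q(y'))\psi_{y'}\rangle.$$
The right side has absolute value at most $s(u_i(y)+u_i(y'))$. With $\pi_i=\mathbb P[y_i=1]$, Cauchy–Schwarz gives
$$\pi_i(1-\pi_i)\big(q(y')-q(y)\big)^2\le\frac{s^2}{c^2}\big((1-\pi_i)u_i(y)^2+\pi_iu_i(y')^2\big).$$
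The Efron–Stein inequality now yields $\operatorname{Var}q\le(s/c)^2\,\mathbb E\operatorname{Var}(G\mid y)$. The law of total variance finishes the proof. ∎

**Proof of Theorem 5.2.** Choose $\eta_0$ with $8\sqrt{\eta_0}/c^2=1/20$. We may assume $\alpha\le\eta_0$, since otherwise the claim holds for large $C$.

Run the instrument $R=\lfloor\eta_0/\alpha\rfloor$ times on the same labels, and let $W_j$ be the average of the $j$th output bits. From now on, $\omega_\theta$ refers to this repeated instrument. By Lemma A.1, its output vector is within $3\sqrt{\eta_0}$ of $\psi_y\otimes\hat e^{\otimes R}$. In particular, it fails the test with probability at most $9\eta_0\le1/20$.

*Concentration of $W_j$.* Put $L=3\sqrt\alpha/\eta_0$, and define the metric $d_L(w,w')=\min\{1,|w-w'|/L\}$. Comparing with independent outcomes gives, for every $y$,
$$\mathbb E\big[d_L(W_j,p_j(y))\mid y\big]\le3\sqrt{\eta_0}+\frac{\alpha+R^{-1/2}}L\le4\sqrt{\eta_0}.\tag{A.3}$$
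Fix $\theta$. Let $W_j'$ be an independent run with the same $y$, and let $W_j''$ be a run with an independent $y\sim\nu_\theta$. Apply Lemma A.2 to $\mathbf 1[u\le W_j\le u+L]$ and integrate over $u\in\mathbb R$. This gives
$$\mathbb E\,d_L(W_j,W_j'')\le c^{-2}\,\mathbb E\,d_L(W_j,W_j')\le1/20.$$
So there is $w_0$ with $|W_j-w_0|<L$ with probability at least $0.95$. By (A.3), $|p_j(y)-w_0|<2L$ with probability greater than $1/2$, and thus $|M_j(\theta)-w_0|\le2L$. Accounting for failed tests, we conclude that
$$\omega_\theta\big(|W_j-M_j(\theta)|\le3L\big)\ge0.9.$$
It follows that $\|\omega_\theta-\omega_{\theta'}\|_1\le1$ implies $|M_j(\theta)-M_j(\theta')|\le6L$. Otherwise the two events above would be disjoint, and the distance would be at least $1.6$.

*Length of the path.* Fix all coordinates except $\theta_j$, and put
$$\Gamma_j=\int_{\mathcal I}\|\partial_{\theta_j}\omega_\theta\|_1\,d\theta_j.$$
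Cutting the path into at most $\Gamma_j+1$ pieces of length at most $1$ gives
$$\big|M_j(\theta^{j\to t'})-M_j(\theta^{j\to t})\big|\le6L(\Gamma_j+1).$$
The values of $\sin^2\theta_j$ at which block $j$ is not regular have total length at most $4/n$. The derivative of $\omega_\theta$ with respect to $\sin^2\theta_j$ has norm at most $2n$. These values thus contribute at most $8$ to $\Gamma_j$.

For the regular blocks, Lemma 5.1 and Cauchy–Schwarz give $\sum_j\|\partial_{\theta_j}\omega_\theta\|_1\le C\sqrt n\,k^{3/4}$ at every $\theta$. Therefore
$$\frac1k\sum_j\mathbb E\,\Gamma_j\le8+C|\mathcal I|\sqrt n\,k^{-1/4}.$$
Since $L=O(\sqrt\alpha)$, the theorem follows. ∎
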